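# Randomized Algorithms for Monotone Semi-Infinite Programs and Common Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

**Summary.** How many random plants are needed to find a common Lyapunov function when its form is not restricted? If the function must decrease at all states for all but an $\varepsilon$-fraction of the plants, we show that any fixed accuracy requires a number exponential in the state dimension $n$. If the exceptional plants may depend on the state, then $(n+m)/\varepsilon$ samples suffice for linear discrete-time systems with $m$ inputs, up to factors polylogarithmic in the accuracy, the confidence, and given bounds on the matrices and the overshoot. The same samples yield a feedback law. The factor $n/\varepsilon$ is necessary once those bounds may be of order $\sqrt n$. The upper bound follows from a general result: a feasible monotone semi-infinite program in $p$ bounded integer variables can be solved, with each row violated with probability at most $\varepsilon$, from a number of samples polylogarithmic in $p$ and in the range of the variables. The scenario solution can need order $p/\varepsilon$ samples for this guarantee. The bounds concern samples; the running time of our Lyapunov construction is exponential in $n+m$.

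**Keywords and phrases:** Semi-infinite programming, scenario approach, common Lyapunov functions, robust stabilization, sample complexity.

## 1 Introduction

A semi-infinite program has $p$ variables and one constraint for each value of a parameter $y\in\mathbb R^q$. Tadić, Meyn and Tempo [15] proposed to solve such programs by drawing $y$ at random. They proved almost sure convergence of stochastic gradient recursions, suggested that sampling avoids the exponential cost of a grid, and singled out robust control as the next application.

For convex programs, the scenario approach [6, 7] makes this suggestion quantitative. With $O(p/\varepsilon)$ samples, the computed point violates a new constraint with probability at most $\varepsilon$, whatever the value of $q$. The factor $p$ can be reduced when each constraint depends on few directions [13, 17], or traded for a polynomial in an inverse margin [11].

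This factor is an obstacle for the control example of [15], the search for a common Lyapunov function (see also [12]). That example is restricted to quadratic functions, which can misjudge the contraction rate of an $n$-dimensional system by a factor $\sqrt n$ [2]. General norms remove this conservatism [4], but the usual classes then need an unbounded number of parameters [1]. We ask whether sampling remains efficient when all Lyapunov functions are allowed.

The answer depends on the order of two quantifiers. Suppose that the rate is to be matched within a factor $e^\delta$, and that bounds on the matrices and on the overshoot are given.

- The usual guarantee, *for most plants and all states*, needs at least $(96\varepsilon)^{-1}(2\delta)^{-(n-1)/2}$ samples (Theorem 1).
- The guarantee *for all states and most plants* needs only $n/\varepsilon$ samples, up to polylogarithmic factors (Theorems 3 and 4). The upper bound extends to feedback design, and the guarantee controls the trajectories under adaptive switching with bounded conditional density (Corollary 1).

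The positive result uses monotonicity in place of convexity. Theorem 2 shows that, for monotone programs with bounded integer variables and a row-by-row guarantee, the factor $p$ can be replaced by a power of $\ln p$.

The difficulty is that the solution depends on the samples that should validate it. One remedy is a new batch for each sweep of value iteration, as in empirical dynamic programming [10]. This is adequate at fixed accuracy, but $H$ sweeps cost $H$ batches. For general adaptive computations on high-dimensional data, a power of $H$ is unavoidable [14]. Our method needs about $\log_2H$ batches. A sampled solution may itself be infeasible, but it lies between two points that are feasible in the probabilistic sense. It can therefore be used to split an order interval into two intervals that *both* contain a feasible point, and the splitting can be repeated.

Two ingredients are borrowed. Allowing some sampled constraints to fail is the idea of [8], and comparison with an object independent of the sample is standard in the analysis of sampled dynamic programs [3]. To our knowledge, the bisection and the resulting bounds are new.

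Section 2 states the problems and the lower bound for the usual guarantee. Section 3 presents the algorithms and their sample sizes. The main proofs are in the Appendix.

## 2 Monotone Semi-Infinite Programming

Throughout, $\mu$ is an arbitrary probability measure on $\mathbb R^q$, and $\varepsilon,\beta\in(0,1)$. An algorithm sees the problem data only at $N$ independent points drawn from $\mu$. Vector inequalities are coordinatewise, $\mathbf 1=(1,\dots,1)$, and $\|\cdot\|$ is the Euclidean norm or its operator norm. Constants in $O(\cdot)$ are absolute.

### 2.1 Two general problems

*1. Monotone programs*

Let $U$ be a finite set, and let $G_i(x,u,y)$ be nondecreasing in $x$. We seek $x\in\mathbb R^p$, as small as possible, and $u_1,\dots,u_p\in U$ such that

$$G_i(x,u_i,y)\le x_i,\qquad 1\le i\le p,\quad y\in\mathbb R^q. \tag{1}$$

The $i$th family of inequalities is called row $i$. Examples include the following.

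- *Nonnegative linear systems.* The inequalities $P(y)x+c(y)\le x$, with $P(y)$ entrywise nonnegative, arise in power control [16].
- *Robust dynamic programming.* Take $G_i=c(i,u,y)+x_{F(i,u,y)}$, where $F$ is the transition map of a system with $p$ states and $c$ is a cost.
- *Invariant sets.* Take $x\in\{0,1\}^p$, with $G_i=1$ at unsafe states and $G_i=x_{F(i,u,y)}$ elsewhere. Then (1) says that $\{i:x_i=0\}$ is safe and robustly controlled invariant.

*2. Common Lyapunov functions*

Consider the system

$$z_{t+1}=A(y_t)z_t+B(y_t)u_t,\qquad z_t\in\mathbb R^n,\quad u_t\in\mathbb R^m, \tag{2}$$

with $A$ and $B$ Borel. The case $m=0$ is stability analysis. For $\rho>0$ and $L,C\ge1$, let $\mathcal S(\rho,L,C)$ be the class of systems with the following properties.

**B1** $\|[A(y)\ B(y)]\|\le L\rho$ *for all $y$.*

**B2** *For each $z_0$ there is a causal control $u_t=u_t(y_0,\dots,y_{t-1})$ such that $\|(z_t,u_t)\|\le C\rho^t\|z_0\|$ for all $t$ and all sequences $\{y_t\}$.*

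For $\rho<1$, B2 is robust exponential stabilizability with rate $\rho$ and overshoot $C$. It does not restrict the form of the controller or of a Lyapunov function.

A *gauge* is a continuous function $V$ on $\mathbb R^n$, positive away from the origin, with $V(tz)=tV(z)$ for $t\ge0$. It need not be convex. Given a rate $\gamma$, we seek a gauge $V$ and a feedback $\kappa$ such that, for all $z$ and $y$,

$$V\big(A(y)z+B(y)\kappa(z)\big)\le\gamma V(z). \tag{3}$$

### 2.2 Two notions of probabilistic solution

We call $(V,\kappa)$ a *uniform certificate* of rate $\gamma$ and level $\varepsilon$ if

$$\mu\{y:\text{(3) fails for some }z\}\le\varepsilon .$$

We call it a *statewise certificate* if

$$\mu\{y:\text{(3) fails at }z\}\le\varepsilon\qquad\text{for every }z\in\mathbb R^n .$$

The first notion is the one delivered by the scenario approach. For unrestricted Lyapunov functions, it is out of reach of every sampling method.

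**Theorem 1.** *Let $n\ge2$, $m=0$, $\gamma>1$ and $\varepsilon\le1/4$. Suppose that, for each system in $\mathcal S(1,2\gamma,2\gamma)$, an algorithm using $N$ samples returns a uniform certificate of rate $\gamma$ and level $\varepsilon$ with probability at least $3/4$. Then*

$$N\ge\frac1{96\varepsilon}\,(1-\gamma^{-2})^{-(n-1)/2}.$$

*If $\gamma<\sqrt n/(2k)$ for an integer $k\ge1$, then also $N\ge(\sqrt n/2)^{k+1}/(96\varepsilon)$.*

Quadratic functions attain $\gamma=\sqrt n$ with $O(n^2/\varepsilon)$ samples [2, 7]. Thus, with polynomially many samples, no other class improves their worst-case conservatism by more than a constant factor.

The analogue of a statewise certificate for (1) is that each row fails with probability at most $\varepsilon$. The scenario solution does not benefit from this weaker requirement, as the following linear example shows.

**Example.** Let $p\ge2$ and $\varepsilon\le1/2$. Let $\mu$ give mass $2\varepsilon/(p-1)$ to each of $1,\dots,p-1$, and the remaining mass to $0$. Put $G_i=0$ for all $i$ when $y=0$. For $y\ne0$, put

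$$G_i=I_{\{y=i\}}\quad(i<p),\qquad G_p=1+\sum_{i<p,\ i\ne y}x_i .$$

Let $S$ be the set of nonzero sampled values. The least nonnegative solution of the sampled constraints has $x_i=I_{\{i\in S\}}$ for $i<p$, and $x_p=|S|$. Every unsampled $y\neq0$ violates row $p$. If $N\le(p-1)/(16\varepsilon)$, Markov's inequality gives $|S|<(p-1)/2$ with probability at least $3/4$. Row $p$ then has violation probability greater than $\varepsilon$.

## 3 Algorithms

### 3.1 Systems of Monotone Inequalities

Fix an integer $R\ge1$ and let $\mathcal X=\{0,\dots,R\}^p$. For $a\le b$ in $\mathcal X$, let $[a,b]=\{x\in\mathcal X:a\le x\le b\}$. The *length* of this interval is $\sum_i(b_i-a_i)$.

Let $\nu$ be a probability measure and let $\theta\ge0$. Row $i$ is *$(\nu,\theta)$-violated* at $x\in\mathcal X$ if

$$\nu\{y:G_i(x,u,y)>x_i\}>\theta\qquad\text{for every }u\in U .$$

If no row is violated, $x$ is *$(\nu,\theta)$-feasible*.

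The procedure $\mathrm{Lift}(a,b,\nu,\theta)$ starts at $x=a$. While some $(\nu,\theta)$-violated row $i$ has $x_i<b_i$, it adds one to the first such coordinate. It returns a point of $[a,b]$ after at most $pR$ increments.

Given an integer $J\ge0$, set

$$\Delta=\frac{\varepsilon}{2J+4},\qquad M=\left\lceil\frac{8(J+2)^2}{\varepsilon}\ln\frac{2^{J+2}pR|U|}{\beta}\right\rceil . \tag{4}$$

Draw $N=(J+2)M$ samples and divide them into batches of size $M$, with empirical measures $\mu_0,\dots,\mu_{J+1}$. The bisection algorithm has two versions.

1. Compute $b^0=\mathrm{Lift}(0,R\mathbf 1,\mu_0,\Delta)$, and begin with the interval $[0,b^0]$.
2. For $j=1,\dots,J$, split each current interval $[a,b]$ into $[a,c]$ and $[c,b]$, where
$$c=\mathrm{Lift}\big(a,b,\mu_j,(2j+1)\Delta\big).$$
*Version I* keeps only a shorter one of the two intervals. *Version II* keeps both.
3. For each final interval $[a,b]$ and each row $i$, select a $u\in U$ minimizing $\mu_{J+1}\{y:G_i(a,u,y)>b_i\}$.

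Version I uses $J=\lfloor\log_2(pR)\rfloor+1$. Its final interval has length at most $2^{-J}pR<1$, so it is a single point $x$. The output is $x$, with the selected $u_i$.

Version II uses $J=\lceil\log_2R\rceil$. Its final intervals form a chain $0=x^0\le x^1\le\dots\le x^H=b^0$, where $H=2^J$. The output is

$$x_i=\min_{1\le k\le H}\,(x^k_i+H-k), \tag{5}$$

with the $u_i$ selected for $[x^{k-1},x^k]$ at a minimizing $k$.

The analysis uses the following assumptions.

**A1** *Each $G_i:\mathbb R^p\times U\times\mathbb R^q\to[-\infty,\infty)$ is nondecreasing in $x$ and Borel in $y$.*

**A2** *Problem (1) has a solution with $x\in\mathcal X$.*

**A3** $G_i(x+t\mathbf 1,u,y)\le G_i(x,u,y)+t$ *for all $t\ge0$.*

Under A1, the coordinatewise minimum of two solutions is a solution. Hence A2 gives a least solution $x^*\in\mathcal X$, which is optimal for every nondecreasing cost. Assumption A3 holds for dynamic programming operators, and only Version II needs it.

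Real variables can be treated by a change of units. If $\bar x\ge0$ satisfies $G_i(\bar x+\eta\mathbf 1,u_i,y)\le\bar x_i$ for all $i$ and $y$, then rounding $\bar x$ up to multiples of $\eta$ gives a solution.

**Theorem 2.** *Suppose that A1 and A2 hold.*

*(a) Version I uses*

$$N=O\Big(\frac{\ln^3(2pR)}{\varepsilon}\,\ln\frac{2pR|U|}{\beta}\Big)$$

*samples. With probability at least $1-\beta$, its output satisfies $0\le x\le x^*$ and*

$$\mu\{y:G_i(x,u_i,y)>x_i\}\le\varepsilon,\qquad 1\le i\le p .$$

*(b) Suppose that A3 also holds. Version II uses*

$$N=O\Big(\frac{\ln^3(2R)}{\varepsilon}\,\ln\frac{2pR|U|}{\beta}\Big)$$

*samples. With probability at least $1-\beta$, its output satisfies $0\le x\le x^*$ and*

$$\mu\{y:G_i(x,u_i,y)>x_i+1\}\le\varepsilon,\qquad 1\le i\le p .$$

In both versions, the number of evaluations of the $G_i$ is polynomial in $p$, $R$, $|U|$ and $N$. In the Example one may take $R=p$. At fixed confidence, the sample size then falls from order $p/\varepsilon$ to $O(\varepsilon^{-1}\ln^4p)$.

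One factor $\ln p$ is necessary in (a). Let $y$ be uniform on $[0,1]^p$, let $\varepsilon\le1/4$, and put $G_i=s_iI_{\{y_i\le2\varepsilon\}}$ with independent fair bits $s_i$. The only correct output is $x=s$. If $N\le(\ln p)/(4\varepsilon)$, some bit is never exposed with probability at least $1-1/e$. Every algorithm then errs with probability greater than $1/4$.

### 3.2 Common Lyapunov Functions and Robust Stabilization

To apply Version II to (3), we take as variables the logarithms of the values of $V$ on a net of the unit sphere. There are exponentially many variables, but Theorem 2(b) charges only the logarithm of their number.

**Theorem 3.** *Let $0<\delta\le1$. There is an algorithm which, given $\rho,L,C,\delta,\varepsilon,\beta$, draws*

$$N=O\left(\frac1\varepsilon\Big[(n+m)\ln\frac{2LC}{\delta}+\ln\frac1\beta\Big]\ln^3\Big(2+\frac{\ln C}{\delta}\Big)\right) \tag{6}$$

*samples of $(A(y),B(y))$ and has the following property. For each system in $\mathcal S(\rho,L,C)$, with probability at least $1-\beta$ it returns a statewise certificate $(V,\kappa)$ of rate $e^\delta\rho$ and level $\varepsilon$, with $\kappa$ Borel and*

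$$\|z\|\le V(z)\le2C\|z\|,\qquad\|\kappa(z)\|\le C\|z\| .$$

A statewise certificate does not give stability under arbitrary switching within a fixed set of plants. It does control switching that reacts to the state but cannot concentrate on sets of very small measure.

**Corollary 1.** *Fix a certificate with the properties in Theorem 3, and apply $u_t=\kappa(z_t)$ in (2). Suppose that the conditional law of each $y_t$ given the past has density at most $\Lambda$ with respect to $\mu$. Then*

$$\limsup_{t\to\infty}\frac1t\ln\|z_t\|\le\ln\rho+\delta+\Lambda\varepsilon\ln(4LC^2)\qquad\text{w.p.1.}$$

Since (6) is polylogarithmic in $1/\delta$, a very small time step costs little. This covers the continuous-time example of [15]. We write $V'(z;w)$ for the one-sided directional derivative.

**Corollary 2.** *Let $\|A(y)\|\le1$, $\alpha\ge0$ and $0<\delta\le1$. Suppose that every solution of $\dot z=A(y(t))z$, with $y(\cdot)$ piecewise constant, satisfies $\|z(t)\|\le Ce^{-\alpha t}\|z(0)\|$. Given $\alpha$, $C$ and*

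$$N=O\left(\frac n\varepsilon\Big[n\ln\frac{2C}\delta+\ln\frac1\beta\Big]\ln^3\frac{2C}\delta\right)$$

*samples, one can construct a norm $V$ such that, with probability at least $1-\beta$,*

$$\mu\{y:V'(z;A(y)z)>-(\alpha-\delta)V(z)\}\le\varepsilon\qquad\text{for every }z .$$

The additional factor $n$ comes from making $V$ convex. Up to logarithms, the sample size is that of the scenario bound for a quadratic function.

The factor $n/\varepsilon$ in (6) cannot be removed.

**Theorem 4.** *Let $n\ge9$, $m=0$, $\gamma\ge1$, $\varepsilon\le1/8$ and $\Gamma=2\gamma n^{1/4}$. Suppose that, for each system in $\mathcal S(1,\Gamma,\Gamma^2)$, an algorithm observing only $N$ sampled matrices returns a statewise certificate of rate $\gamma$ and level $\varepsilon$ with probability at least $3/4$. Then $N\ge n/(256\varepsilon)$.*

**Remark on running time.** The algorithm of Theorem 3 takes time exponential in $n+m$. For $m=0$ and fixed $\delta,\varepsilon,\beta$, the known lifting to forms of high degree [5] gives polynomial time, at the price of many more samples.

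To see this, let $k=\lceil\delta^{-1}\ln(2/\varepsilon)\rceil$. For a form $P$ of degree $2k$, let $\mathcal LP(z)$ be the sample mean of $P(A(y)z)$. By B2, the spectral radius of $\mathcal L$ is at most $\rho^{2k}$. Hence the linear equation
$$P=\|z\|^{2k}+(e^{\delta/2}\rho)^{-2k}\mathcal LP$$
has a unique solution, which is positive away from the origin. By Markov's inequality, $V=P^{1/(2k)}$ is a statewise certificate of rate $e^\delta\rho$ and level $\varepsilon/2$ for the empirical measure. The failure sets are positivity sets of polynomials of degree $2k$ in the entries of $A$. The Vapnik–Chervonenkis theorem therefore gives level $\varepsilon$ for $\mu$ with $n^{O(k)}$ samples, for $n\ge2$.

## 4 Conclusion

For linear systems with given bounds on the matrices and the overshoot, unrestricted Lyapunov functions can be found from nearly linearly many samples if the exceptional plants may depend on the state. Otherwise exponentially many samples are needed. The positive result comes from a bisection method for monotone semi-infinite programs, whose sample size is polylogarithmic in the number and the range of the variables.

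We have not determined the exact logarithmic factors, nor whether the additional factor $n$ in Corollary 2 is necessary. It also remains open whether nearly linear sample size and polynomial running time can be achieved together at fixed accuracy.

## Appendix

### Proof of Theorem 1

Suppose that $v_1,\dots,v_{2K}$ are unit vectors with $|v_i^Tv_j|<1/\gamma$ for $i\ne j$. Choose $\Gamma\in(\gamma,2\gamma]$ such that $\Gamma|v_i^Tv_j|\le1$ for $i\neq j$, and put

$$A_i^+=\Gamma v_{2i}v_{2i-1}^T,\qquad A_i^-=\Gamma v_{2i-1}v_{2i}^T,\qquad 1\le i\le K .$$

Draw independent fair signs $\sigma_i$. Let the system use each $A_i^{\sigma_i}$ with probability $4\varepsilon/K$, and the zero matrix otherwise.

Each $v_j$ occurs only as a left factor or only as a right factor of these matrices. A product of $t$ of them therefore contains $t-1$ inner products of distinct vectors, and its norm is at most $\Gamma$. Thus the system belongs to $\mathcal S(1,2\gamma,2\gamma)$.

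We have $A_i^-A_i^+v_{2i-1}=\Gamma^2v_{2i-1}$ and $\Gamma>\gamma$. Hence, for every gauge and every $i$, at least one of $A_i^+,A_i^-$ violates (3) at some state.

Let $N\le K/(32\varepsilon)$. The expected number of observed indices is at most $K/8$. With probability at least $3/4$, more than $K/2$ indices are therefore unobserved. Given the observations and the output, their signs remain independent and fair. With conditional probability at least $1/2$, more than $K/4$ of the corresponding matrices violate (3), and their total mass exceeds $\varepsilon$. The failure probability, averaged over the signs, is at least $3/8$. Consequently a successful algorithm has $N>K/(32\varepsilon)$.

A family of $Q\ge2$ such vectors allows $K=\lfloor Q/2\rfloor\ge Q/3$. It remains to construct large families.

For a maximal family, the sets $\{v:|v^Tv_i|\ge1/\gamma\}$ cover the sphere. If $v$ is uniform, $1-(v^Tv_i)^2$ has the law $\mathrm{Beta}(\frac{n-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{n-1}2,1)$. Each covering set thus has measure at most $(1-\gamma^{-2})^{(n-1)/2}$. This proves the first bound.

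For the second, we use the construction in [9]. Take a prime $s\in[\sqrt n/2,\sqrt n]$, and note that $k<s$. The graphs of the polynomials of degree at most $k$ over $\mathbb F_s$ have $s$ points each, and two of them share at most $k$ points. Their normalized indicators are $s^{k+1}$ unit vectors in $\mathbb R^{s^2}$ with inner products in $[0,k/s]$, and $k/s<1/\gamma$. ∎

### Proof of Theorem 2

Assumption A1 has the following immediate consequence.

**(M)** If $x\le x'$, $x_i=x_i'$, and row $i$ is $(\nu,\theta)$-violated at $x$, then it is $(\nu,\theta)$-violated at $x'$.

**Lemma 1.** *If $w\in[a,b]$ is $(\nu,\theta)$-feasible, then $\mathrm{Lift}(a,b,\nu,\theta)$ is $(\nu,\theta)$-feasible and is at most $w$.*

*Proof.* Suppose that the current point satisfies $x\le w$, as it does initially. By (M), every violated row has $x_i<w_i\le b_i$. Hence an increment preserves $x\le w$, and the procedure stops only when no row is violated. ∎

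Let $\theta\ge0$ satisfy $\theta+2\Delta\le\varepsilon$. A batch with empirical measure $\hat\mu$ *misjudges* a set $E$ if either

$$\mu(E)\le\theta\ \text{ and }\ \hat\mu(E)>\theta+\Delta,\qquad\text{or}\qquad\mu(E)>\theta+2\Delta\ \text{ and }\ \hat\mu(E)\le\theta+\Delta .$$

The relative entropy between Bernoulli laws with means $s$ and $t$ is at least $(s-t)^2/(2\max\{s,t\})$. By Chernoff's bound and (4), a fixed set is misjudged with probability at most

$$\exp\Big(-\frac{M\Delta^2}{2\varepsilon}\Big)\le\pi:=\frac{\beta}{2^{J+2}pR|U|}. \tag{7}$$

The next lemma is the main step.

**Lemma 2.** *Fix an interval $[a,b]$ and a $(\mu,\theta)$-feasible point $w\in[a,b]$. Let $c=\mathrm{Lift}(a,b,\hat\mu,\theta+\Delta)$. With probability at least $1-2pR|U|\pi$, there is a $(\mu,\theta+2\Delta)$-feasible point $w'$ such that*

$$a\le w'\le c\le w\le b .$$

*Proof.* Let $w'=\mathrm{Lift}(a,b,\mu,\theta+2\Delta)$. It is $(\mu,\theta+2\Delta)$-feasible by Lemma 1. Write $a=\xi^0,\xi^1,\dots,\xi^s=w'$ for the points visited in this run, where $s\le pR$, and let $i_t$ be the coordinate increased at $\xi^t$. The run does not depend on the batch.

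Consider two fixed collections of sets. The first contains, for each $i$, one set $\{y:G_i(w,u,y)>w_i\}$ of measure at most $\theta$. The second consists of

$$\{y:G_{i_t}(\xi^t,u,y)>\xi^t_{i_t}\},\qquad 0\le t<s,\quad u\in U,$$

each of which has measure greater than $\theta+2\Delta$. Together they contain at most $2pR|U|$ sets. By (7), none is misjudged with the stated probability. We work on this event.

The first collection shows that $w$ is $(\hat\mu,\theta+\Delta)$-feasible. By Lemma 1, so is $c$, and $c\le w$.

We prove $\xi^t\le c$ by induction, the case $t=0$ being clear. The second collection shows that row $i_t$ is $(\hat\mu,\theta+\Delta)$-violated at $\xi^t$. It is not violated at $c$. If $\xi^t\le c$, then (M) gives $\xi^t_{i_t}<c_{i_t}$, and so $\xi^{t+1}\le c$. Hence $w'\le c$. ∎

*Proof of Theorem 2.* Apply Lemma 2 to Step 1, with $w=x^*$ and $\theta=0$. It gives $b^0\le x^*$ and a $(\mu,2\Delta)$-feasible point in $[0,b^0]$.

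Suppose that, before round $j$, every current interval contains a $(\mu,2j\Delta)$-feasible point. These intervals depend only on the earlier batches. We condition on those batches and apply Lemma 2 to each interval with $\theta=2j\Delta$. Both parts of each interval then contain a $(\mu,(2j+2)\Delta)$-feasible point.

Lemma 2 is used at most $2^J$ times. Outside an event of probability $2^{J+1}pR|U|\pi$, every final interval $[a,b]$ therefore contains a $(\mu,\varepsilon-2\Delta)$-feasible point $w$. By A1,

$$E_{i,u}:=\{y:G_i(a,u,y)>b_i\}\subseteq\{y:G_i(w,u,y)>w_i\}.$$

Thus, for each $i$, some $E_{i,u}$ has measure at most $\varepsilon-2\Delta$.

Over all final intervals there are at most $2^Jp|U|$ sets $E_{i,u}$, and they are independent of the last batch. Apply (7) with $\theta=\varepsilon-2\Delta$. If none is misjudged, the set selected in Step 3 has empirical measure at most $\varepsilon-\Delta$. Hence the selected $u$ satisfies

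$$\mu\{y:G_i(a,u,y)>b_i\}\le\varepsilon . \tag{8}$$

The total probability of the exceptional events is at most $3\cdot2^JpR|U|\pi\le\beta$.

In Version I we have $a=b=x\le b^0\le x^*$, and (8) proves (a).

In Version II, (5) gives $0\le x\le x^H\le x^*$. It also gives $x\le x^k+(H-k)\mathbf 1$ for $1\le k\le H$. The same inequality holds for $k=0$, because $R\le H$. Fix $i$, and let $k$ be its minimizing index in (5). By A1, A3 and (8), outside a set of measure at most $\varepsilon$,

$$G_i(x,u_i,y)\le G_i(x^{k-1},u_i,y)+H-k+1\le x_i^k+H-k+1=x_i+1 .$$

This proves (b). The sample sizes follow from (4). ∎

### Proof of Theorem 3

Dividing $A$ and $B$ by $\rho$, and $(z_t,u_t)$ by $\rho^t$, we may assume $\rho=1$. Write $F(z,u,y)=A(y)z+B(y)u$. We begin with a standard converse Lyapunov statement (cf. [4]).

**Lemma 3.** *There is a norm $V^*$ with $\|z\|\le V^*(z)\le C\|z\|$ such that each $z$ has an input $u^*(z)$ satisfying $\|u^*(z)\|\le C\|z\|$ and $V^*(F(z,u^*(z),y))\le V^*(z)$ for all $y$.*

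*Proof.* Let $V^*(z)$ be the infimum, over causal controls from $z_0=z$, of the supremum of $\|(z_t,u_t)\|$ over $t$ and $\{y_t\}$. Trajectories depend linearly on the initial state and the control. Together with B2, this shows that $V^*$ is a norm with the stated bounds.

If a control has value at most $V^*(z)+\zeta$, its first input $u$ satisfies $\|u\|\le V^*(z)+\zeta$. Its continuation shows that $V^*(F(z,u,y))\le V^*(z)+\zeta$ for all $y$. Let $\zeta\to0$ along a sequence for which $u$ converges. ∎

*The program.* Set

$$\eta=\frac\delta3,\qquad\tau=\frac{\eta}{4LC^2},\qquad r=3LC\tau,\qquad R=\max\{1,\lceil\eta^{-1}\ln C\rceil\}.$$

Let $Z$ and $U$ be maximal sets with mutual distances at least $\tau$, in the unit sphere of $\mathbb R^n$ and in the ball of radius $C$ in $\mathbb R^m$, respectively. Each point of the sphere or the ball is at distance less than $\tau$ from the corresponding set. A comparison of volumes gives $p:=|Z|\le(3/\tau)^n$ and $|U|\le(3C/\tau)^m$.

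For $x\in\mathbb R^Z$ and $w\in\mathbb R^n$, define

$$W_x(w)=\sup\{te^{\eta x_{z'}}:\ z'\in Z,\ t\ge0,\ \|w-tz'\|\le r\},$$

with $\sup\emptyset=0$. The rows, indexed by $z\in Z$, are

$$G_z(x,u,y)=\eta^{-1}\ln W_x\big(F(z,u,y)\big)-2 .$$

The function $W_x(w)$ is upper semicontinuous in $w$ and nondecreasing in $x$, and $W_{x+t\mathbf 1}=e^{\eta t}W_x$. Hence A1 and A3 hold.

To verify A2, put $\bar x_z=\lceil\eta^{-1}\ln V^*(z)\rceil\in\{0,\dots,R\}$, and choose $\bar u_z\in U$ within $\tau$ of $u^*(z)$. Note that $C(r+L\tau)\le\eta$ and $V^*(z)\ge1$. If $\|F(z,\bar u_z,y)-tz'\|\le r$, then

$$te^{\eta\bar x_{z'}}\le e^\eta V^*(tz')\le e^\eta\big(V^*(z)+C(r+L\tau)\big)\le e^{2\eta}e^{\eta\bar x_z}.$$

Thus $G_z(\bar x,\bar u_z,y)\le\bar x_z$ for all $y$.

Theorem 2(b) applies, and its sample size is bounded by (6). With probability at least $1-\beta$, it gives $0\le x\le\bar x$ and inputs $u_z\in U$ such that

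$$\mu\big\{y:W_x(F(z,u_z,y))>e^\delta e^{\eta x_z}\big\}\le\varepsilon,\qquad z\in Z . \tag{9}$$

*The certificate.* For a unit vector $w$, let $V(w)$ be the average of the numbers $e^{\eta x_z}$ with weights proportional to $\max\{0,\tau-\|w-z\|\}$. Let $z(w)$ minimize $x_z$ among the points of positive weight, with ties broken in a fixed order. Put $\kappa(w)=u_{z(w)}$, and extend $V$ and $\kappa$ by positive homogeneity.

Since $1\le e^{\eta x_z}\le e^\eta C\le2C$, the function $V$ is a gauge, and the bounds in the theorem hold.

Fix a unit vector $w$, and let $z=z(w)$. Then $V(w)\ge e^{\eta x_z}$. Put $w^+=F(w,u_z,y)$ and $t=\|w^+\|\le2LC$. If $t=0$, then (3) holds. Otherwise some $z'\in Z$ satisfies $\|w^+-tz'\|\le t\tau$ and $V(w^+)\le te^{\eta x_{z'}}$. For this point,

$$\|F(z,u_z,y)-tz'\|\le L\tau+2LC\tau\le r .$$

Therefore $V(w^+)\le W_x(F(z,u_z,y))$. By (9), $V(w^+)\le e^\delta V(w)$ outside a set of measure at most $\varepsilon$. Homogeneity extends this to every state. ∎

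### Proofs of the Corollaries

*Proof of Corollary 1.* Every step satisfies $V(z_{t+1})\le4LC^2\rho\,V(z_t)$. The conditional probability that (3) fails at step $t$, with $\gamma=e^\delta\rho$, is at most $\Lambda\varepsilon$. By the strong law for bounded martingale differences, the upper frequency of such steps is at most $\Lambda\varepsilon$ w.p.1. Multiplying the one-step bounds proves the claim. ∎

*Proof of Corollary 2.* Since $\|A(y)\|\le1$, we have $\alpha\le1$. Let $V^*(z)$ be the supremum of $e^{\alpha t}\|z(t)\|$ over $t$ and over all trajectories from $z$. This is a norm between $\|\cdot\|$ and $C\|\cdot\|$, and $V^*(e^{hA(y)}z)\le e^{-\alpha h}V^*(z)$.

Take $h=\delta/(4C)$. Since $\|e^{hA}-I-hA\|\le h^2$, the operator norm of $I+hA(y)$ induced by $V^*$ is at most

$$e^{-\alpha h}+Ch^2\le\rho:=1-\alpha h+\delta h/2\in[3/4,9/8].$$

The system with matrices $I+hA(y)$ therefore belongs to $\mathcal S(\rho,2,C)$. Apply Theorem 3 with accuracy $\delta h/4$ and level $\varepsilon/n$. This uses the stated number of samples, and gives a statewise certificate $V_0$ of rate $\gamma\le1-(\alpha-\delta)h$.

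Let $V$ be the norm whose unit ball is the convex hull of $\{\pm w:V_0(w)\le1\}$. A point $z$ with $V(z)=1$ lies in a supporting hyperplane of this ball. By Carathéodory's theorem, it is a convex combination of at most $n$ of the generating points. A union bound gives $V(z+hA(y)z)\le\gamma$ outside a set of measure at most $\varepsilon$. Outside this set, convexity yields

$$V'(z;A(y)z)\le\frac{V(z+hA(y)z)-V(z)}{h}\le-(\alpha-\delta).$$

Homogeneity completes the proof. ∎

### Proof of Theorem 4

Let $d=2\lfloor(n-1)/4\rfloor$, so that $d\ge\max\{4,n/4\}$. Fix a unit vector $e$ and a subspace $\mathcal H\subseteq e^\perp$ of dimension $2d$. Let $E$ be a uniformly random $d$-dimensional subspace of $\mathcal H$, and let $E'$ be its orthogonal complement in $\mathcal H$. Orthogonal projections are denoted by $\Pi$.

Given $E$, the random matrix is

- $\Gamma ea^T$ with probability $4\varepsilon$, where $a$ is a uniform unit vector of $E$;
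- $\Gamma be^T$ with probability $4\varepsilon$, where $b$ is a uniform unit vector of $E'$;
- zero otherwise.

Every product of three such matrices vanishes, so the system belongs to $\mathcal S(1,\Gamma,\Gamma^2)$.

Normalize the output gauge by $V(e)=1$, and put

$$K=\{z\in\mathcal H:\|z\|=1,\ V(z)\le\gamma/\Gamma\}.$$

If $V$ is a statewise certificate, then:

(i) a uniform unit vector of $E'$ lies in $K$ with probability at least $3/4$;

(ii) every $z\in K$ satisfies $\|\Pi_Ez\|<1/2$.

Property (i) follows from the certificate at the state $e$.

For (ii), recall that a coordinate of a uniform unit vector in $\mathbb R^d$ has density at most $\sqrt{d/(2\pi)}$. If $z\in K$ and $\|\Pi_Ez\|\ge1/2$, then $a^Tz\ge1/(4\sqrt d)$ with probability at least $0.3$. For these $a$,

$$V(\Gamma ea^Tz)\ge\frac{\Gamma}{4\sqrt d}>\frac{\gamma^2}{\Gamma}\ge\gamma V(z).$$

Thus (3) fails at $z$ with probability at least $1.2\varepsilon$, a contradiction.

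Generate the sample from a sequence of types and two lists $\{a_j\}$, $\{b_j\}$, each read in order. The types are independent of $E$ and of the lists. Except with probability at most $16\varepsilon N/d$, no more than $d/2$ samples are nonzero.

Condition on such a sequence of types, on the first $d/2$ entries of both lists, and on the internal randomness of the algorithm. This determines $K$. Let $T$ be the orthogonal complement in $\mathcal H$ of those $d$ vectors. Almost surely $\dim T=d$. By rotation invariance, $E\cap T$ is conditionally uniform among the subspaces of $T$ of dimension $d/2$.

The space $E'$ is the orthogonal sum of $E'\cap T$ and the span of $b_1,\dots,b_{d/2}$, which have equal dimensions. A uniform unit vector $b\in E'$ thus has $\|\Pi_Tb\|^2\ge1/2$ with probability $1/2$. By (i), the algorithm fails unless $K$ contains a point $z$ with $\|\Pi_Tz\|^2\ge1/2$.

If $K$ contains such a point, fix one. By symmetry, with conditional probability $1/2$,

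$$\|\Pi_Ez\|^2\ge\|\Pi_{E\cap T}z\|^2\ge\tfrac12\|\Pi_Tz\|^2\ge\tfrac14,$$

and then (ii) fails. The success probability, averaged over $E$, is therefore at most $1/2+16\varepsilon N/d$. It can reach $3/4$ only if $N\ge d/(64\varepsilon)\ge n/(256\varepsilon)$. ∎
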